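\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{Near-optimal triangulations for piecewise linear approximations\\
of indefinite quadratic functions in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the growth rate of the number of simplices per unit volume needed to
approximate an indefinite quadratic function on $\R^n$ within a uniform error $\eps$.
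In 2026, Burlacu, Hager and Hildebrand found this density for $n=2$ and asked for an extension to
higher dimensions. For determinant $\pm1$ and any signature $(p,q)$ with $p\ge q\ge1$, we prove that
it is $\eps^{-n/2}n^{n}q^{-n/4}e^{O(n\log\log n)}$. Equivalently, we determine the best error at a
given density up to a factor $O(\log^{7/2}n)$. The lower bound allows discontinuous approximations,
while the upper bound uses continuous interpolation on a face-to-face triangulation.
A sum of $n/2$ variable products therefore needs $n^{3n/4+o(n)}\eps^{-n/2}$ simplices per unit volume,
whereas a sum of $n$ squares needs at least $n^{n-o(n)}\eps^{-n/2}$.
We also find the largest volume of a single admissible simplex, exactly in dimension three and
asymptotically for sums of products.
\end{abstract}

\section{Introduction}

We study piecewise linear (pwl) approximations of a quadratic function
\[
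F\colon\R^n\to\R,\qquad F(x)=x^\top Ax+(\text{affine terms}),
\]
where the symmetric matrix $A$ has $p$ positive and $q$ negative eigenvalues and $p+q=n$.
After a change of sign, an indefinite $A$ satisfies $p\ge q\ge1$. An approximation is affine on each
simplex of a triangulation of $\R^n$ and must stay within $\eps$ of $F$. The basic example is the sum
of products $x\cdot y=x_1y_1+\dots+x_my_m$, for which $n=2m$ and $p=q=m$.

\paragraph{Optimal Simplex Density}
Let $\delta^*$ be the least number of simplices per unit volume when the approximation may be
discontinuous. Let $\delta^{\rm int}\ge\delta^*$ be the least number when it must agree with $F$ at
all vertices, which makes it continuous. To compare dimensions, we normalize a density $\delta$ by
\[
\kappa(\delta):=\eps\,\bigl(\delta/\sqrt{|\det A|}\bigr)^{2/n}.
\]
This is the error after rescaling to $|\det A|=1$ and one simplex per unit volume.

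\paragraph{Goal of This Paper}
The main theorem of Burlacu, Hager and Hildebrand \cite{BHH} concerns $F=xy$. It states that
$\delta^*=3\sqrt3/(32\eps)$, that is, $\kappa(\delta^*)=3\sqrt3/16$, and that the largest admissible
triangle has area $32\sqrt3\,\eps/9$. Both constants are sharp, so what can be improved is the scope
of the theorem. We extend both statements beyond the plane.

\paragraph{Why a Single Simplex Is Not Enough}
Every triangle tiles the plane together with its point reflection, so the best triangle yields the best
triangulation. Simplices of higher dimension do not have this property. The best simplex still gives a
lower bound on the density, but a triangulation that comes close to it has to be built separately.
That construction is the main part of this paper.

\subsection{Related Work}

\paragraph{Definite case}
The planar problem is solved in \cite{Pottmann,ARW}. In every dimension the regular simplex is the
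optimal single element \cite{Chen,BBPS}.

\paragraph{Indefinite case}
In the plane, Pottmann et al.\ \cite{Pottmann} found the optimal interpolations. Atariah, Rote and
Wintraecken \cite{ARW} improved on them by moving the vertices off the surface, and \cite{BHH} found the
optimum among discontinuous approximations. The trivariate case is posed as a problem in \cite{ARW}, and
the case of $\R^n$ in \cite{BHH}. Results on anisotropic meshes in higher dimensions, such as
\cite{Clarkson,Mirebeau}, treat $n$ as fixed. We know of no earlier result that identifies how the optimal
simplex density depends on $n$ and $q$.

Two standard methods serve as benchmarks for $x\cdot y$. The Freudenthal triangulation of a cubical grid
of side $h$ has density $n!/h^n$ and error of order $nh^2$, so $\kappa$ has order $n^3$. A mesh that
meets the error bound for the definite matrix $|A|$ has $\kappa\ge n^2/45$, by
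Lemma~\ref{lem:volume}. We show that the optimum is $n^{3/2+o(1)}$.

\paragraph{Contributions}
Table~\ref{tab} compares the results with the planar theorem.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|l|}
\hline
Function & Quantity & Value & Status\\\hline
$xy$ & density & $3\sqrt3/(32\eps)$ & \cite{BHH}\\
signature $(p,q)$, $|\det A|=1$ & density & $\eps^{-n/2}n^nq^{-n/4}e^{O(n\log\log n)}$ & \textbf{New}\\\hline
$xy$ & largest simplex & $32\sqrt3\,\eps/9$ & \cite{BHH}\\
$x^2+y^2-z^2$ & largest simplex & $\frac83\eps^{3/2}$ & \textbf{New}\\
$x\cdot y$ on $\R^{2m}$ & largest simplex & $((4+o(1))\eps\sqrt m)^m/(2m)!$ & \textbf{New}\\\hline
\end{tabular}
\caption{Optimal densities and volumes for the error bound $\eps$.}
\label{tab}
\end{table}

\begin{theorem}[All dimensions and signatures]\label{thm:main}
There is an absolute constant $C$ such that, for all $p\ge q\ge1$, all $F$ of signature $(p,q)$ and all
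$\eps>0$,
\[
\frac{n^2}{180\sqrt q}\;\le\;\kappa(\delta^*)\;\le\;\kappa(\delta^{\rm int})\;\le\;
C\,\frac{n^2(\log n)^{7/2}}{\sqrt q}.
\]
\end{theorem}

\begin{theorem}[Optimal tetrahedra]\label{thm:three}
The largest volume of a tetrahedron on which $x^2+y^2-z^2$ has an affine $\eps$-approximation is
$\frac83\eps^{3/2}$. In particular, $\delta^*\ge\frac38\eps^{-3/2}$ for this function.
\end{theorem}

\begin{theorem}[Optimal simplices for sums of products]\label{thm:products}
As $m\to\infty$, the largest volume of a simplex in $\R^{2m}$ on which $x\cdot y$ has an affine
$\eps$-approximation is $((4+o(1))\eps\sqrt m)^m/(2m)!$. The same holds for interpolation.
If simplices may overlap, the least density $\delta^{\rm cov}$ satisfies
$\kappa(\delta^{\rm cov})=(1+o(1))\,n^{3/2}/(\sqrt2\,e^2)$.
\end{theorem}
\noindent\textit{Proofs in Section~\ref{sec:proofs}.} Adding a constant to the approximation shows that
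the statements on general approximations carry over to over- and underestimations, with $\eps/2$ in place
of $\eps$.

The saving in Theorem~\ref{thm:main} comes from cancellation. On a random edge, the positive and negative
parts of a suitably scaled form agree up to a relative error of order $q^{-1/2}$. A uniform error bound
must hold on the exceptional edges as well. Subdividing a simplex uniformly by a factor $s$ costs $s^n$
pieces, which is too much. We give a face-to-face refinement whose cost is exponential only in the number
of exceptional vertices.

\paragraph{Outline}
Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:single} bounds the volume of one simplex.
Section~\ref{sec:refine} constructs the refinement, and Section~\ref{sec:random} constructs the random
triangulation to which it is applied. Section~\ref{sec:proofs} deduces the three theorems.

\section{Definitions}\label{sec:def}

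\begin{definition}[Triangulation and Density]
A \emph{covering} is a locally finite family $\TT$ of $n$-simplices with union $\R^n$. It is a
\emph{triangulation} if any two members are disjoint or meet in a common face. As in \cite{ARW}, its
\emph{density} is
\[
\delta(\TT):=\limsup_{r\to\infty}\;r^{-n}\,\#\{\sigma\in\TT:\sigma\cap[-r/2,r/2]^n\ne\emptyset\}.
\]
\end{definition}

\begin{definition}[Optimal Densities]
A simplex is \emph{$\eps$-admissible} if $|F-f|\le\eps$ on it for some affine $f$. The infima of
$\delta(\TT)$ over coverings and over triangulations by such simplices are $\delta^{\rm cov}$ and
$\delta^*$. The infimum over triangulations whose vertex interpolant has error at most $\eps$ is
$\delta^{\rm int}$.
\end{definition}

The simplices that meet a cube cover it. So if $V$ is the supremum of the volumes of admissible simplices,
\begin{equation}\label{eq:chain}
1/V\le\delta^{\rm cov}\le\delta^*\le\delta^{\rm int}.
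\end{equation}
Throughout, $n\ge2$, $N:=n+1$ and $\ell:=1+\log N$, so that $2<\ell\le N$. We write $Q$ for the quadratic
form under consideration, $B$ for its symmetric bilinear form and $\lambda$ for barycentric coordinates.
For a symmetric matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_*$ is the sum of the absolute
eigenvalues. The letters $c,C$ denote positive absolute constants in estimates, and $s_+=\max(s,0)$.

\section{Error analysis of a single simplex}\label{sec:single}

Let $\sigma=\conv(v_1,\dots,v_N)$ be admissible, with affine approximation $f$. There is a symmetric
$N\times N$ matrix $M$ with $(F-f)(\sum\lambda_iv_i)=\lambda^\top M\lambda$. Evaluating at vertices and edge
midpoints gives
\begin{equation}\label{eq:entries}
|M_{ii}|\le\eps,\qquad \bigl|M_{ij}+\tfrac12(M_{ii}+M_{jj})\bigr|\le2\eps,\qquad |M_{ij}|\le3\eps .
\end{equation}
If $\sum u_i=0$, then $u^\top Mu=Q(\sum u_iv_i)$. Let $G$ be the matrix of this form in an orthonormal
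basis of the hyperplane $\sum u_i=0$. It has signature $(p,q)$.

\subsection{Volume and signature}

\begin{lemma}[Volume bound]\label{lem:volume}
For all $q\ge0$,
\[
\sqrt{|\det A|}\;n!\vol(\sigma)\le\sqrt N\,\bigl(\|G\|_*/n\bigr)^{n/2}
\qquad\text{and}\qquad \|G\|_*\le(2+6\sqrt q)\,N\eps .
\]
Hence $\kappa(\delta^*)\ge n^2/\bigl(3e^2(2+6\sqrt q)\bigr)$.
\end{lemma}

\begin{proof}
The basis $e_i-e_N$ of the hyperplane has Euclidean Gram determinant $N$. In this basis the form has matrix
$B(v_i-v_N,v_j-v_N)$. Thus $N|\det G|=|\det A|\,(n!\vol\sigma)^2$, and the first bound is the AM--GM
inequality.

We have $\tr G=\tr M-N^{-1}\sum_{i,j}M_{ij}\le2N\eps$, by the error bound at the vertices and at the
centroid. The absolute values of the negative eigenvalues sum to at most
$\sqrt q\,\|G\|_F\le3N\eps\sqrt q$. This gives the second bound. The last one follows from
\eqref{eq:chain}, $N^{1+1/n}\le3n$ and $n!\ge(n/e)^n$.
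\end{proof}

\subsection{The sharp bound for tetrahedra}

\begin{lemma}\label{lem:three}
If $(p,q)=(2,1)$, then $\|G\|_*\le12\eps$.
\end{lemma}

\begin{proof}
Scale to $\eps=\frac12$. Put $k_{ij}=Q(v_i-v_j)$ and $y_i=M_{ii}+\frac12\in[0,1]$. The error bound says that
$\sum\lambda_iy_i-\sum_{i<j}\lambda_i\lambda_jk_{ij}\in[0,1]$. At the edge midpoints and at one face
centroid this gives
\begin{equation}\label{eq:k}
-2(2-y_i-y_j)\le k_{ij}\le2(y_i+y_j),\qquad k_{23}+k_{24}+k_{34}\le3(y_2+y_3+y_4).
\end{equation}
Let $u\in\R^4$, with $\sum u_i=0$, be a unit eigenvector for the negative eigenvalue of $G$. Then
\[
\|G\|_*=\tr G-2u^\top Mu=\sum_{i<j}w_{ij}k_{ij},\qquad w_{ij}:=\tfrac14+2u_iu_j .
\]
Let $W_i^\pm=\sum_{j\ne i}(\pm w_{ij})_+$. We have $W_i^+-W_i^-=\frac34-2u_i^2$ and
$\sum_{i<j}w_{ij}=\frac12$.

Choose $\mu=0$ or $0\le\mu\le\min(w_{23},w_{24},w_{34})$, and put $\mu_1=0$ and $\mu_2=\mu_3=\mu_4=\mu$.
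Use the face inequality in \eqref{eq:k} with weight $\mu$, and the edge inequalities for the remaining
weights. This gives $\|G\|_*\le\sum_i[(2W_i^+-\mu_i)y_i+2W_i^-(1-y_i)]$. Maximizing over the $y_i$, we get
\begin{equation}\label{eq:cert}
\|G\|_*\le\Gamma+\sum_i\max\bigl(-\mu_i,\,4u_i^2-\tfrac32\bigr),\qquad
\Gamma:=2+\sum_{i<j}(-8u_iu_j-1)_+ .
\end{equation}
We show that the right side is at most $6$ for a suitable $\mu$.

After relabeling and a sign change, $u=(a,b,-d,-c)$ with $a\ge c\ge d\ge|b|$. Put $s=a+b=c+d$ and $z=c-d$.
Then
\begin{equation}\label{eq:unit}
s^2+\tfrac12(a-b)^2+\tfrac12z^2=1,
\end{equation}
so $s\le1$ and $|b|\le d\le\frac12$. We will use
\begin{equation}\label{eq:parabola}
t(1+x)^2-4x^2\le\frac{4t}{4-t}\qquad(0<t<4,\ x\in\R).
\end{equation}
For $\mu=0$, the sum after $\Gamma$ in \eqref{eq:cert} is $0$, $4a^2-\frac32$ or $4a^2+4c^2-3$.
Let $J$ be the set of pairs with $w_{ij}<0$. The ordering of $a,b,c,d$ leaves the following cases.
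We take $\mu=0$ unless stated otherwise.

\emph{Case 1: $J=\emptyset$ or $J=\{14\}$.} If $J=\emptyset$, the bound is at most $2+4$. Otherwise
$\Gamma=1+8ac$. On unit vectors, the forms $8ac$, $8ac+4a^2$ and $4(a+c)^2$ are at most $4$, $2+2\sqrt5$
and $8$. Each of the three resulting bounds is at most $6$.

\emph{Case 2: $J=\{14,13,24\}$.} Here $\Gamma=P-1$ with $P=8(ac+ad+bc)$. The largest eigenvalues of $P$ and
$P+4a^2+4c^2$ are $2+2\sqrt5<7$ and $4+4\sqrt2<10$. Also $P+4a^2\le\frac{17}2$, because
\[
2ad\le\tfrac8{17}a^2+\tfrac{17}8d^2,\qquad 2bc\le\tfrac8{17}c^2+\tfrac{17}8b^2,\qquad
2ac\le\tfrac58a^2+\tfrac85c^2 .
\]
Again all three bounds are at most $6$.

\emph{Case 3: $J=\{14,13,24,23\}$.} Here $\Gamma=8s^2-2=6-4(a-b)^2-4z^2$. Since $2c\le1+z$, inequality
\eqref{eq:parabola} gives $(4c^2-\frac32)_+\le4z^2$. In the same way, $(4a^2-\frac32)_+\le4(a-b)^2$.

\emph{Case 4: $J=\{14,13\}$ or $J=\{14,13,12\}$.} Here $\Gamma=8as$ or $\Gamma=8a^2-1$, respectively.
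If $a^2\le\frac38$, the bound equals $\Gamma<6$. So let $a^2>\frac38$. We have
\[
\Gamma+4a^2-\tfrac32\le\tfrac{13}2-12b_+^2-4z^2 .
\]
For the first $J$, this follows by expanding \eqref{eq:unit}. For the second, $b<0$ and
$a^2=(s-b)^2\le3(b^2+s^2/2)$. Hence $1\ge\frac43a^2+\frac12z^2$, which suffices.

Now take $\mu=\frac14-2b_+c$. This choice is allowed because $24\notin J$. The terms $i=2,3$ in
\eqref{eq:cert} equal $-\mu$. Maximizing over $b_+$, we obtain
\begin{align*}
\|G\|_*&\le\tfrac{13}2-12b_+^2-4z^2-2\mu+\max\bigl(-\mu,4c^2-\tfrac32\bigr)\\
&\le\max\bigl(\tfrac{23}4+\tfrac34c^2,\ \tfrac92+\tfrac{13}3c^2\bigr)-4z^2
\;\le\;\max\bigl(\tfrac{23}4+\tfrac{12}{61},\ \tfrac92+\tfrac{52}{35}\bigr)<6,
\end{align*}
where the last line uses $2c\le1+z$ and \eqref{eq:parabola}.
\end{proof}

\subsection{The sharp bound in high dimension}

We use two standard facts about regular pairs \cite{KS}.

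\emph{Regularity lemma.} Fix $\eta'>0$, an integer $s$ and a number of colors. There is $r_0$ with the
following property. Every large complete graph with colored vertices and edges has $r$ disjoint vertex
classes of equal size, $s\le r\le r_0$, which miss at most a fraction $\eta'$ of the vertices. Each class has
a single vertex color, and all but a fraction $\eta'$ of the pairs of classes are $\eta'$-regular in every
edge color.

\emph{Embedding lemma.} Let $s$ large classes be pairwise $\eta'$-regular in every color, and prescribe for
each pair a color of density at least $s^{-2}$. If $\eta'$ is small enough in terms of $s$, one can choose a
vertex in each class so that all pairs have the prescribed colors.

\begin{lemma}\label{lem:high}
As $n\to\infty$, we have $\|G\|_*\le(\sqrt2+o(1))\,n^{3/2}\eps$, uniformly in $A$ and $\sigma$.
\end{lemma}

\begin{proof}
Let $\eps=1$. Fix an integer $s>6$ and put $\eta=1/s$. Divide $[-3,3]$ into $6s$ intervals of length $\eta$.
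Color $i$ by the interval containing $M_{ii}$, and color $ij$ by the interval containing $M_{ij}$. Apply the
regularity lemma with $\eta'\le\eta^3$ small enough for the embedding lemma.

In a pair of classes, call a color \emph{frequent} if its density is at least $\eta^2$. The other colors
account for at most a fraction $6\eta$ of the entries. Let $h$ and $l$ be the largest and smallest entries of
frequent color in the pair. By \eqref{eq:entries}, $0\le h-l\le4+\eta$.

Take $s$ pairwise regular classes. We can choose one index in each so that every off-diagonal entry among
the chosen indices is at least $h-\eta$, with the $h$ of its pair. A second choice makes every such entry at
most $l+\eta$. The errors at the centroids of these two faces differ by at most $2$. So the mean of $h-l$ over
the $\binom s2$ pairs is at most $2+O(\eta)$. All but a fraction $\eta$ of the $s$-sets of classes are
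pairwise regular, so the same bound holds for the mean over all pairs. The mean of $(h-l)^2/4$ is therefore at
most $2+O(\eta)$.

Let $M_0$ equal $(h+l)/2$ on each pair of distinct classes and $0$ elsewhere. It has rank at most $r_0$, and
$\|M-M_0\|_F^2\le(2+O(\eta))N^2$. Thus
\[
\|G\|_*\le\|M\|_*\le\sqrt N\,\|M-M_0\|_F+\sqrt{r_0}\,\|M_0\|_F
\le\sqrt{2+O(\eta)}\;N^{3/2}+3N\sqrt{r_0}.
\]
Let $N\to\infty$ and then $s\to\infty$.
\end{proof}

\section{Refinement at exceptional vertices}\label{sec:refine}

In this section $Q$ is any quadratic form on $\R^n$. For a simplex $\varphi$ of any dimension and vertices
$a,b$ of $\varphi$, put
\[
\rho_\varphi(a,b):=\max_{c,d\text{ vertices of }\varphi}|B(a-b,c-d)|,\qquad
t(\varphi):=\max_{a,b}\rho_\varphi(a,b).
\]
Neither quantity increases on passing to a face. Let $\tau(\varphi)$ be the least number of vertices to
discard so that $\rho_\varphi(a,b)\le1$ for all remaining $a,b$. The discarded vertices are the exceptional
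ones.

\begin{proposition}[Refinement]\label{prop:refine}
Every triangulation of $\R^n$ can be refined to a triangulation on which the interpolant of $Q$ has error at
most $26\,\ell^{5/2}$, and in which each original $n$-simplex $\sigma$ is split into at most
\[
W(\sigma):=e\,\bigl(N(1+t(\sigma))\bigr)^{27\tau(\sigma)}
\]
simplices.
\end{proposition}

Two simplices with a common face may disagree about which of its vertices are exceptional. The construction
therefore uses only data intrinsic to each face. The exceptional vertices appear only when we count the pieces.

\subsection{Control functions}

A \emph{control function} on $\varphi$ is a function $g\ge0$ such that $g+Q$ and $g-Q$ are concave. This
notion comes from the theory of delta-convex maps \cite{VZ}. We do not require continuity on the boundary.
Control functions exist, for instance $C_1-C_2|x|^2$ with suitable $C_1,C_2$. Their pointwise infimum
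$g_\varphi$ is again a control function, and in particular it is concave. For a convex combination
$x=\sum\pi_ix_i$ in $\varphi$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Bigl|Q(x)-\sum\pi_iQ(x_i)\Bigr|\le g_\varphi(x)-\sum\pi_ig_\varphi(x_i).
\end{equation}

\begin{lemma}[Restriction to faces]
If $\varphi$ is a face of $\sigma$, then $g_\sigma=g_\varphi$ on $\varphi$. In particular, $g_\sigma$ vanishes
at the vertices.
\end{lemma}

\begin{proof}
The restriction of $g_\sigma$ is a control function, so $g_\varphi\le g_\sigma$ on $\varphi$. Lower $g_\sigma$
to $g_\varphi$ on $\varphi$ and keep it unchanged elsewhere. A segment in $\sigma$ either lies in $\varphi$ or
meets $\varphi$ at most in an endpoint. So the new function is a control function on $\sigma$, and by
minimality it equals $g_\sigma$.
\end{proof}

We may therefore write $g$ without a subscript. Put $\alpha:=1-1/\ell\in(\frac12,1)$ and
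$\omega:=4\ell^{3/2}$.

\begin{lemma}[Moving one coordinate]\label{lem:move}
Let $x\in\varphi$, let $a\ne b$ be vertices of $\varphi$, and let $\pi(x)=x-\lambda_b(b-a)$. Then
\[
g(x)\le g(\pi(x))+\omega\,\rho_\varphi(a,b)\,\lambda_b^{\alpha}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_\varphi(a,b)$ and $R=Q-Q\circ\pi$. Primes denote derivatives in a direction
$\xi=\sum_c\Delta_c\,c$ with $\sum_c\Delta_c=0$. Put $\tilde\xi=\xi-\Delta_b(b-a)$. Both $|B(b-a,\xi)|$ and
$|B(b-a,\tilde\xi)|$ are at most $\rho\|\Delta\|_1/2$. Hence
\[
|R''|=2\,|\Delta_b\,B(b-a,\xi+\tilde\xi)|\le2\rho\,|\Delta_b|\,\|\Delta\|_1 .
\]
Let $h=1-\sum_c\lambda_c\log\lambda_c\in[1,\ell]$, let $\gamma=1/(2\ell)$, and put
$\Psi=3\rho\,\ell^{3/2}\lambda_b^\alpha h^\gamma$. In the relative interior of $\varphi$,
\[
-h''=\sum_c\Delta_c^2/\lambda_c\ge\|\Delta\|_1^2 .
\]
With $X=\Delta_b/\lambda_b$ and $Y=h'/h$, we have
\[
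-\Psi''=\Psi\,\bigl[\alpha X^2+\gamma Y^2-(\alpha X+\gamma Y)^2-\gamma h''/h\bigr].
\]
Since $\alpha+\gamma=1-\gamma$, Cauchy--Schwarz gives
$(\alpha X+\gamma Y)^2\le(1-\gamma)(\alpha X^2+\gamma Y^2)$. Therefore
\[
-\Psi''\ge\gamma\Psi\bigl(\alpha X^2+\|\Delta\|_1^2/\ell\bigr)
\ge2\gamma\sqrt{\alpha/\ell}\;\frac{\Psi}{\lambda_b}\,|\Delta_b|\,\|\Delta\|_1
\ge3\sqrt\alpha\,\rho\,|\Delta_b|\,\|\Delta\|_1\ge|R''|.
\]
By continuity, $\Psi\pm R$ is concave on all of $\varphi$. The map $\pi\colon\varphi\to\varphi$ is affine, and
$g\circ\pi+\Psi\pm Q=(g\pm Q)\circ\pi+(\Psi\pm R)$. So $g\circ\pi+\Psi$ is a control function and dominates
$g$. Finally, $h^\gamma\le e^{1/(2e)}<\frac43$.
\end{proof}

\subsection{The refined triangulation and its error}

Call a face $\varphi$ \emph{separated} if $\rho_\varphi(a,b)>1$ for all distinct vertices $a,b$. Let
$D(\varphi)$ be the least power of $2$ that is at least $N^8(1+t(\varphi))^4$. Define the point set $P$ as
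follows. From the relative interior of each separated face $\varphi$, take all points whose barycentric
coordinates are multiples of $1/D(\varphi)$. The original vertices belong to $P$.

On each simplex $\sigma$, let $\hat g$ be the least concave function that is at least $g$ on $P\cap\sigma$.
As $g$ is concave, $\hat g=g$ on $P$. The restriction of $\hat g$ to a face depends only on that face. The
domains of linearity of $\hat g$ therefore form a polytopal complex with vertices in $P$. We triangulate it
without new vertices by pulling the vertices in one global order \cite{DRS}. By \eqref{eq:jensen}, the
interpolation error of $Q$ on the result is at most $g-\hat g$ at every point.

\begin{lemma}[Error bound]\label{lem:error}
We have $g-\hat g\le26\,\ell^{5/2}$.
\end{lemma}

\begin{proof}
Put $S(x)=\sum_c\lambda_c^\alpha\le N^{1/\ell}\le e$. Let $x$ lie in the relative interior of a face $\varphi$
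of dimension $j$. We prove by induction on $j$ that
\begin{equation}\label{eq:induction}
g(x)-\hat g(x)\le2\omega\ell\,S(x)+2\omega j/N .
\end{equation}
This suffices, since $2\omega(e\ell+1)\le26\,\ell^{5/2}$. For $j=0$ the left side is zero. Let $j\ge1$.

\textbf{Case 1: $\varphi$ is not separated.} Choose $a\ne b$ with $\rho_\varphi(a,b)\le1$ and
$\lambda_b\le\lambda_a$. As in pivotal sampling \cite{DT}, put the mass $\lambda_a+\lambda_b$ entirely on $a$
to get $x'$, or entirely on $b$ to get $x''$. Both points lie in proper faces, and
$x=(\lambda_ax'+\lambda_bx'')/(\lambda_a+\lambda_b)$. By Lemma~\ref{lem:move}, $g(x)$ exceeds the corresponding
mean of $g(x')$ and $g(x'')$ by at most
\[
\omega\,\frac{\lambda_a\lambda_b^\alpha+\lambda_b\lambda_a^\alpha}{\lambda_a+\lambda_b}\le2\omega\lambda_b^\alpha .
\]
Since $(\lambda_a+\lambda_b)^\alpha-\lambda_a^\alpha\le\alpha\lambda_b^\alpha$, we also have
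$S(x')=S(x'')\le S(x)-\lambda_b^\alpha/\ell$. The induction hypothesis and the concavity of $\hat g$ give
\eqref{eq:induction}.

\textbf{Case 2: $\varphi$ is separated.} Write $D=D(\varphi)$ and $t=t(\varphi)$. The slice of a unit lattice
cube at an integer coordinate sum has integer vertices. So $x$ is a convex combination of points $y\in\varphi$
whose coordinates are multiples of $1/D$ and differ from those of $x$ by at most $1/D$. We claim that
$g(x)-g(y)\le2\omega/N$ for each such $y$.

Let $a$ be a vertex with $\lambda_a\ge1/N$. Obtain $x^*$ from $x$ by moving every coordinate smaller than
$D^{-1/2}$ to $a$. Repeated use of Lemma~\ref{lem:move} gives
\[
g(x)\le g(x^*)+N\omega tD^{-1/4},\qquad g(x^*)\le g(a)+N\omega t=N\omega t .
\]
With $\eta=N^2D^{-1/2}<1$, every coordinate of $y$ is at least $1-\eta$ times that of $x^*$. Hence
$y=(1-\eta)x^*+\eta z$ for some $z\in\varphi$, and $g(y)\ge(1-\eta)g(x^*)$. It follows that
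\[
g(x)-g(y)\le N\omega t\,(D^{-1/4}+\eta)\le2\omega/N .
\]
Each $y$ lies in $P$ or in a proper face of $\varphi$. In both cases
$g(y)-\hat g(y)\le2\omega\ell S(y)+2\omega(j-1)/N$. Averaging over $y$ gives \eqref{eq:induction}, because
$\hat g$ and $S$ are concave.
\end{proof}

\subsection{Counting the pieces}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
It remains to count the simplices inside $\sigma$. Split its vertices into a set $K$ of size
$\tau=\tau(\sigma)$ and a set $U$ on which $\rho_\sigma\le1$. A separated face of $\sigma$ contains at most one
vertex of $U$, and $D(\varphi)$ divides $D:=D(\sigma)$ for every face $\varphi$. So for $x\in P\cap\sigma$, the
vector $D\lambda(x)$ is integral and has at most one nonzero coordinate in $U$.

The cones over the new simplices partition the orthant $\R^{K\cup U}_{\ge0}$ up to null sets. Put
\[
\psi(z)=\sum_{c\in U}z_c+\frac1{ND}\sum_{a\in K}z_a .
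\]
The integral of $e^{-\psi}$ over the orthant is $(ND)^\tau$. Over the cone with generators
$w_i=D\lambda(x_i)$, $1\le i\le N$, it is $|\det(w_1,\dots,w_N)|/\prod_i\psi(w_i)$.

For each $c\in U$, choose a generator whose $c$-coordinate $m_c$ is positive. These generators are distinct,
and they satisfy $\psi\le m_c(1+1/N)$. The other $\tau$ generators satisfy $\psi\le D$. For all but at most
$\tau$ elements $c\in U$, the entry $m_c$ is the only nonzero entry in its row. The determinant is a nonzero
integer multiple of the product of those $m_c$, so its absolute value is at least $D^{-\tau}\prod_{c\in U}m_c$.

Each cone thus contributes at least $e^{-1}D^{-2\tau}$, and there are at most $e(ND^3)^\tau$ cones. Finally,
$ND^3\le8N^{25}(1+t(\sigma))^{12}\le(N(1+t(\sigma)))^{27}$.
\end{proof}

\section{A random triangulation with few exceptional vertices}\label{sec:random}

Consider a stationary random triangulation and a translation-invariant weight $w\ge0$ on its simplices. The
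\emph{intensity} $I(w)$ is the expected total weight of the simplices with centroid in a unit cube. We now
construct a triangulation and a form for which $I(W)\le(Cn)^{n/2}$.

\subsection{Construction}

Put
\[
k:=\min\{q,\lfloor N/\ell\rfloor\},\qquad d:=n-k .
\]
Then $k\ge\max(1,q/\ell)$ and $N^k\le e^N$.

We start with the Gaussian--Delaunay tessellation of Gusakova, Kabluchko and Th\"ale. It is a stationary random
triangulation of $\R^d$. Up to translation, its typical cell has the distribution of
$T=\conv(X_0,\dots,X_d)$ reweighted by $\vol T$, where the $X_v$ are independent standard Gaussian vectors
\cite[Theorem~5.1]{GKT}. The number of cells per unit volume is the reciprocal of their mean volume, so
\begin{equation}\label{eq:palm}
I(w)=\frac{\E[\vol(T)\,w(T)]}{\E[\vol(T)^2]},\qquad \E[\vol(T)^2]=\frac{d+1}{d!}.
\end{equation}
The second identity follows by expanding the square of the determinant with rows $(1,X_v)$.

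In the other $k$ coordinates we want bounded edges. We obtain them by lifting a lattice over each vertex, as in
the Cayley trick \cite{DRS}. Give every vertex $v$ an independent uniform shift $u_v\in\R^k/\Z^k$. Over a cell
$T$, take the lower convex hull of the points $(v,y,|y|^2)$, where $v$ is a vertex of $T$ and $y\in u_v+\Z^k$.
This subdivides $T\times\R^k$, and the subdivisions agree over common faces.

An affine function restricts to $2\theta\cdot y+c_v$ over the vertex $v$, and the constants $c_v$ are
arbitrary. So the full-dimensional cells have the form
\[
\conv\bigcup_v\;\{v\}\times C_v(\theta),
\]
where $C_v(\theta)$ is the convex hull of the points of $u_v+\Z^k$ nearest to $\theta\in\R^k$. The set
$C_v(\theta)$ is a unit cube in those directions $i$ for which $\theta_i\in u_{v,i}+\frac12+\Z$. Almost surely
each direction belongs to at most one $v$, and in a full-dimensional cell it belongs to exactly one. Modulo
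$\Z^k$, these cells thus correspond to the maps $\chi\colon\{1,\dots,k\}\to\{0,\dots,d\}$, and each is a join of
cubes.

Give each cube its Freudenthal triangulation, which has one simplex for each ordering of its directions, and take
joins. This rule is compatible with faces, so we obtain a stationary random triangulation $\TT$ of $\R^n$.
Modulo $\Z^k$, a simplex over $T$ is specified by a \emph{label}, which consists of $\chi$ and an ordering of
each set $\chi^{-1}(v)$. There are at most $(d+1)^kk!\le e^{2N}$ labels.

Fix a label and let $T$ be the unweighted Gaussian simplex. Let $\sigma$ be the corresponding $n$-simplex,
translated by $(0,-\theta)$. All its vertices have the form $(X_v,y)$ with $y\in[-\frac12,\frac12]^k$. At most
$2k$ of them lie over the image of $\chi$. We call these \emph{special} and the others \emph{ordinary}. The point
$\theta$ and the special vertices depend only on the pairs $(X_v,u_v)$ with $v$ in the image of $\chi$. Given
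these pairs, the ordinary vertices are independent copies of $Z=(X,Y)$. Here $X$ is standard Gaussian in $\R^d$,
and $Y$ is independent of $X$ and uniform in $[-\frac12,\frac12]^k$.

\subsection{The cost of refinement}

Let $Q_0$, with bilinear form $B_0$, have the diagonal matrix $A_0$ with entries
\[
\frac{2\sqrt k}{p}\ \ (p\text{ times}),\qquad
-\frac{\sqrt k}{n}\ \ (q-k\text{ times}),\qquad
-\frac{12}{\sqrt k}\Bigl(2-\frac{q-k}{n}\Bigr)\ \ (k\text{ times}).
\]
It has signature $(p,q)$, and $\E\,Q_0(Z)=0$. In absolute value, the first $d$ entries are at most
$4\sqrt k/n$, the last $k$ are at most $24/\sqrt k$, and all are at least $\sqrt k/n$.

\begin{proposition}\label{prop:random}
There is an absolute constant $\Lambda\ge1$ such that, with $L=\Lambda\sqrt\ell$ and $Q=Q_0/L$, the weight $W$ of
Proposition~\ref{prop:refine} satisfies $I(W)\le(Cn)^{n/2}$ on $\TT$. Moreover,
$I(W(1+\diam)^n)<\infty$.
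\end{proposition}

\begin{proof}
We show that $\E\,W(\sigma)^2\le C^n$ for each label. By \eqref{eq:palm} and Cauchy--Schwarz, this gives
$I(W)\le e^{2N}C^{n/2}\sqrt{d!}$, which is the first claim.

Let $R=\max_v|X_v|^2$ and $R_0=\beta n\ell$, where $\beta\ge11$ is a constant chosen in Step~1. Since $L\ge1$, the
bounds on $A_0$ give $t(\sigma)\le16R+24n$. Hence $N(1+t(\sigma))\le\max(R,R_0)^3$ and
\begin{equation}\label{eq:W}
W(\sigma)\le e\,\max(R,R_0)^{81\tau(\sigma)},\qquad\tau(\sigma)\le n .
\end{equation}
All moments of $R$ are finite, so the second claim follows.

\textbf{Step 1: Large Gaussian vertices.} We have $R^{162n}\le(1296n)^{162n}e^{R/8}$ and
$\E\,e^{R/4}\le N2^{n/2}$. Therefore
\[
\E[W^2;\,R>R_0]\le e^2(1296n)^{162n}N2^{n/2}e^{-\beta n\ell/8}.
\]
We fix $\beta$ so large that this is at most $1$ for all $n$. By \eqref{eq:W}, there is now an absolute constant
$C_0$, independent of $\Lambda$, such that $W^2\le e^2N^{C_0\tau(\sigma)}$ whenever $R\le R_0$.

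\textbf{Step 2: Flagging vertices.} Reveal the special vertices, and then reveal the ordinary ones in order. Flag
an ordinary vertex $Z$ if $|Q_0(Z)|>L/4$, or if $|B_0(Z,Z')|>L/4$ for some earlier vertex $Z'=(X',y')$ with
$|X'|^2\le R_0$. For such a $Z'$,
\[
|A_0Z'|^2\le16kR_0/n^2+144\le32\beta+144,
\]
because $k\ell\le N\le2n$. The coordinates of $Z$ are independent, centered and sub-Gaussian. Given the past,
$|B_0(Z,Z')|>L/4$ therefore has probability at most $2e^{-cL^2}$.

The variable $Q_0(Z)$ has mean zero. The coefficients of its Gaussian part have Euclidean norm at most $4$ and
maximum at most $4/\sqrt n$. Its remaining part is a sum of $k$ independent terms, each with range at most
$6/\sqrt k$. The inequalities of Bernstein and Hoeffding \cite[Chapter~2]{Vershynin} give
\[
\Pr\bigl(|Q_0(Z)|>L/4\bigr)\le2e^{-c\min(L^2,L\sqrt n)}+2e^{-cL^2}.
\]
So the conditional probability of a flag is at most $(2N+4)e^{-c\Lambda\ell}$. We fix $\Lambda$ so large that this
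is at most $N^{-2C_0}$ for all $n$. The number $F_1$ of flags then satisfies $\E\,N^{2C_0F_1}\le2^N$. The same
bound holds for the number $F_2$ of flags when the ordinary vertices are revealed in reverse order.

\textbf{Step 3: Bounding $\tau$.} Suppose that $R\le R_0$. An ordinary vertex $Z$ that is flagged in neither order
satisfies $|B(Z,Z')|\le\frac14$ for every vertex $Z'$, including $Z$ itself. Any two such vertices have
$\rho_\sigma\le1$. Hence $\tau(\sigma)\le2k+F_1+F_2$, and Cauchy--Schwarz yields
\[
\E[W^2;\,R\le R_0]\le e^2N^{2C_0k}\,2^N\le e^{2+2C_0N}2^N .\qedhere
\]
\end{proof}

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{Optimal density}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Lower bound.} Apply Lemma~\ref{lem:volume}, using $2+6\sqrt q\le8\sqrt q$ and $24e^2<180$.

\textbf{Upper bound.} Take $\TT$ and $Q=Q_0/L$ from Proposition~\ref{prop:random}, and put
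$\eps_0=26\,\ell^{5/2}$. The signatures of $A$ and $A_0$ agree, so there is an invertible linear map $\Phi$ with
$x^\top Ax=(\eps/\eps_0)\,Q(\Phi x)$. Since $|\det A_0|\ge(\sqrt k/n)^n$,
\[
|\det\Phi|\le\sqrt{|\det A|}\,\Bigl(\frac{\eps_0\,nL}{\eps\sqrt k}\Bigr)^{n/2}.
\]
The triangulation $\Phi^{-1}\TT$ is stationary. Give $\Phi^{-1}\sigma$ the weight $W(\sigma)$. These weights have
intensity $I_1\le|\det\Phi|\,(Cn)^{n/2}$.

For $z\in\Z^n$, let $Y_z$ be the total weight of the simplices that meet the cube $s(z+[0,1]^n)$. The mean of
$Y_0$ is at most the intensity of $W\cdot(s+2\diam)^n$. By dominated convergence, this is at most $2s^nI_1$ for
large $s$. By Wiener's ergodic theorem, the averages of $Y_z$ over growing cubes converge almost surely to a random
variable with mean $\E Y_0$. So for some realization the limit is at most $2s^nI_1$.

Refine this realization of $\TT$ by Proposition~\ref{prop:refine} and apply $\Phi^{-1}$. The resulting
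triangulation has density at most $2I_1$. Interpolation reproduces affine terms, so the interpolant of $F$ has error
at most $\eps$. Using $k\ge q/\ell$, we conclude that
\[
\kappa(\delta^{\rm int})\le C\,\frac{n^2\eps_0L}{\sqrt k}\le C'\,\frac{n^2\ell^{7/2}}{\sqrt q}.\qedhere
\]
\end{proof}

\subsection{Optimal simplices}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Lemmas~\ref{lem:volume} and~\ref{lem:three} give $6\vol(\sigma)\le2(4\eps)^{3/2}=16\eps^{3/2}$. Equality holds for
the tetrahedron with vertices
\[
v_{1,2}=\sqrt{2\eps}\,(\pm1,0,0),\qquad v_{3,4}=\sqrt{2\eps}\,(0,\pm1,\sqrt2).
\]
To see that it is admissible, note that the form equals $8\eps$ on the edges $v_1v_2$ and $v_3v_4$ and vanishes on
the other four. The interpolant therefore exceeds $F$ by
$8\eps(\lambda_1\lambda_2+\lambda_3\lambda_4)\in[0,2\eps]$. Lowering it by $\eps$ gives an $\eps$-approximation.
The density bound is \eqref{eq:chain}.
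\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:products}]
Here $\sqrt{|\det A|}=2^{-m}$. The upper bound on the volume follows from Lemmas~\ref{lem:volume}
and~\ref{lem:high}.

For the construction, take a Paley--Hadamard matrix of order $h\le m$ with $h=(1-o(1))m$. One exists by the prime
number theorem for primes congruent to $3$ modulo $4$. If $j=m-h>0$, add a second diagonal block, equal to
$\sqrt{j/2}$ times the orthogonal discrete cosine matrix of order $j$. The resulting matrix $H$ has entries in
$[-1,1]$, and
\[
|\det H|=h^{h/2}(j/2)^{j/2}=\bigl((1-o(1))\sqrt m\bigr)^m .
\]
The simplex with vertices $0$, $(e_i,0)$ and $(0,4\eps He_i)$, $1\le i\le m$, has volume
$(4\eps)^m|\det H|/(2m)!$. Its points are $(a,4\eps Hb)$ with $a,b\ge0$ and $\|a\|_1+\|b\|_1\le1$. At such a point,
$|x\cdot y|\le4\eps\|a\|_1\|b\|_1\le\eps$. The interpolant is zero, so it has error at most $\eps$.

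Translates of an admissible simplex are admissible. By Rogers' theorem \cite{Rogers}, every convex body in $\R^n$,
$n\ge3$, has translates that cover $\R^n$ with mean multiplicity at most $n\log n+n\log\log n+5n$. Together with
\eqref{eq:chain}, this gives $(\delta^{\rm cov}V)^{2/n}\to1$. Stirling's formula now yields
$\kappa(\delta^{\rm cov})=(1+o(1))(n/e)^2/\sqrt{2n}$.
\end{proof}

\section{Conclusion}

The best error at unit simplex density is $n^2/\sqrt q$ up to a polylogarithmic factor, in every dimension and
signature. Indefinite forms are thus easier to approximate than definite ones as soon as $q$ is large compared with
$\log^7n$. Varying the vertex deviations, which is the source of the gain in \cite{BHH}, is not needed for the
simplices found here. The optimal tetrahedron has constant deviation, and the asymptotically optimal simplices for
$x\cdot y$ interpolate.

Three questions remain open. First, we do not know whether the logarithmic factor in Theorem~\ref{thm:main} is
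necessary. For $x\cdot y$ it disappears if overlaps are allowed. Second, Theorem~\ref{thm:three} gives only a lower
bound on the density in dimension three, and we do not claim that this bound is attained. Third, the construction is
random and its constants are large, so an explicit triangulation with the same growth rate would be of interest.

\end{document}
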